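# A Classification of Integer Adjustment Models with Convex Multistage Recourse, with Application to Nurse Staffing

Claude

*Autonomous unpublished manuscript*

Kim and Mehrotra showed that the expected cost of adjusting a nurse schedule once is convex in the integer staffing levels. We determine when such convexity survives repeated adjustment. In our model an integer state is changed along a fixed set of moves that generate the lattice, at separable convex cost. Demands, prices, adjustment limits and cost weights may all depend on the scenario. The state costs are generated by an arbitrary family of finite functions, provided that some state cost has a unique minimizer.

We prove that the recourse functions are convex for all data and all horizons exactly when two conditions hold. First, up to sign, the moves consist of a lattice basis and sums over disjoint blocks of that basis. Second, every state cost is the sum of an L♮-convex function on each block and a directed discrete midpoint convex function of the remaining coordinates. In all other cases, suitable data destroy convexity along a single move within four adjustment epochs.

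For staffing, convexity survives exactly when no hour is covered by three different shifts. For a fixed catalog of contiguous shifts and an explicit scenario tree of arbitrary depth, the problem is a linear program in that case and is strongly NP-hard otherwise.

## 1. Introduction

Workforce plans are made in whole persons and are revised as forecasts improve. Integer revisions usually make the expected future cost nonconvex, so that linear cuts cannot represent it and threshold policies need not be optimal. Kim and Mehrotra (2015) found an important exception. In their integrated staffing and scheduling model, iStaff, contiguous shifts are added or canceled at one recourse epoch. Mixed-integer rounding (MIR) inequalities then make the recourse function convex on integer staffing levels, and their decomposition algorithm depends on this fact.

They also mention adjustments made a day ahead, and they propose hospital-wide models in which nurses move between units. A hospital that revises its plan several times therefore needs to know whether convexity persists. If total unimodularity no longer explains it, some other notion of discrete convexity might.

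The same question arises throughout stochastic dynamic programming with integer states. The standard method is to find a class of convex functions that is preserved by both expectation and minimization. A few such classes are known. We ask whether there are others, and for which sets of moves any such class exists.

**Contributions of this paper.** We answer both questions for translation-invariant models with separable adjustment costs, assuming that some state cost has a unique minimizer.

- Theorem 1 lists all move sets and cost families whose recourse functions are convex for all scenario data and all horizons. No algebraic form is assumed for the costs. Convexity along the moves for four epochs already implies full convexity for any number of epochs.
- Corollary 1 shows that each move set has either no invariant class of convex functions that meets the assumption, or a unique largest one. For coordinate moves, the largest class is the directed discrete midpoint convex functions. If the all-ones move is added, it is the L♮-convex functions. Direct sums of these two are the only other possibilities. The invariance of these classes was known. Their maximality and the completeness of the list are new.
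- For iStaff with repeated adjustment and scenario-dependent data, the boundary lies between two and three overlapping shifts (Corollary 2). For contiguous shifts it also separates linear programming from strong NP-hardness, when the number of epochs is part of the input (Theorem 2).
- For hiring and transfers between units, a suitable cost family exists exactly when the network of moves is a cactus (Corollary 3).

**Organization of this paper.** Section 2 reviews related work. Section 3 formulates the model and proves the classification. Section 4 gives an exact algorithm for the convex cases. Section 5 treats nurse staffing, and Section 6 concludes.

## 2. Literature Review

### 2.1. Literature review of convexity in integer recourse

The result of Kim and Mehrotra (2015) builds on the tight formulations of Miller and Wolsey (2003). Bansal et al. (2018) give further tight second-stage formulations. Kong et al. (2013) and Sun et al. (2015) give conditions under which two-stage and multistage extensive forms are totally unimodular. Convexity of the recourse function is a weaker requirement, and Section 5.1 contains convex models whose matrices are not totally unimodular.

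Eisenbrand and Rothvoss (2026) and Ligthart (2026) show that the value function of an integer program is convex on the cosets of a sublattice determined by its matrix. In multistage computation, Zou et al. (2019) obtain exact linear cuts by using binary states, and Qu et al. (2026) use cuts that depend on the coset of the state. Theorem 2 shows that, once three contiguous shifts overlap, no single full-rank sublattice works for all horizons.

### 2.2. Literature review of discrete convexity in dynamic programming

Invariant classes of functions underlie the queueing control results of Hajek (1984) and Weber and Stidham (1987), and the general framework of Koole (2006). L♮-convexity (Murota 2003) plays this role in inventory theory (Zipkin 2008). Chen and Li (2021) survey its applications. M♮-convexity describes a single network recourse problem, but it is not preserved by addition.

The closest work to ours is that of Tamura and Tsurumi (2021). They introduce directed discrete midpoint (DDM) convexity and establish its closure properties and minimization algorithms. The sufficiency part of Theorem 1 is essentially due to them and to Murota. We include a short proof for completeness.

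Our converse is in the spirit of the maximal domain theorem of Gul and Stacchetti (1999) and the unimodularity theorem of Danilov and Koshevoy (2004). The first step of our proof is a form of the latter's argument. Building constraints from sums and partial minima is a standard technique in valued constraint satisfaction (Cohen et al. 2006).

## 3. Multistage Adjustment Model

### 3.1. Model description and formulation

The state is a vector $z\in\mathbb Z^n$. Let $D$ be a finite set of nonzero integer vectors, called *moves*, that generates $\mathbb Z^n$. No two moves are equal or opposite. We also write $D$ for the matrix with these columns. An adjustment $y\in\mathbb Z^D$ changes the state to $z+Dy$ at cost
$$g(y)=\sum_{d\in D}g_d(y_d).$$
Each $g_d$ is finite and convex on a nonempty integer interval and equals $+\infty$ elsewhere. Replacing a move by its negative does not change the model.

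Let $\mathcal F$ be any family of functions $\mathbb Z^n\to\mathbb R$. A *state cost* is a finite sum
$$h(z)=\ell(z)+\sum_i\alpha_i f_i(z-\xi_i),$$
where $\ell$ is affine, $\alpha_i\ge0$, $f_i\in\mathcal F$ and $\xi_i\in\mathbb Z^n$. The translations represent demand, and $\ell$ represents wages or salvage values. Let $\mathcal V_0$ be the set of state costs.

ASSUMPTION 1. *Some state cost has a unique minimizer.*

At each epoch one of finitely many outcomes $\omega$ is observed, an adjustment is made, and a state cost is paid. A recourse function with $k$ epochs remaining has the form
$$Q(z)=\sum_\omega p_\omega\min_y\big\{g_\omega(y)+h_\omega(z+Dy)+Q_\omega(z+Dy)\big\},\tag{1}$$
where $h_\omega\in\mathcal V_0$ and $Q_\omega\in\mathcal V_{k-1}$. Let $\mathcal V_k$ be the set of all functions (1) whose adjustment intervals are bounded. Write
$$(T_gV)(z)=\inf_y\{g(y)+V(z+Dy)\}.$$
Then $\mathcal V_k$ consists of the nonnegative combinations of functions $T_gV$ with $V\in\mathcal V_{k-1}$ and bounded intervals. It is translation invariant and contains $\mathcal V_{k-1}$.

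We call $V:\mathbb Z^n\to\mathbb R$ *convex* if
$$V(z)\le\frac1N\sum_{i=1}^NV(z^i)$$
whenever the integer point $z$ is the average of the integer points $z^1,\dots,z^N$. Equivalently, $V$ has a convex extension to $\mathbb R^n$, so at every integer point some valid linear cut is tight. We call $V$ *convex along the moves* if $t\mapsto V(z+td)$ is convex on $\mathbb Z$ for every $z$ and every $d\in D$. For a single function this is a much weaker property.

### 3.2. Properties of the recourse functions

Define the mixed difference
$$\Delta_u\Delta_vf(x)=f(x+u+v)-f(x+u)-f(x+v)+f(x).$$
It is symmetric in $u$ and $v$, and
$$\begin{aligned}\Delta_{u+u'}\Delta_vf(x)&=\Delta_u\Delta_vf(x)+\Delta_{u'}\Delta_vf(x+u),\\ \Delta_{-u}\Delta_vf(x)&=-\Delta_u\Delta_vf(x-u).\end{aligned}\tag{2}$$
An inequality written without the argument $x$ is meant for all $x$.

We call $f:\mathbb Z^r\to\mathbb R$ *diagonally dominant* if
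$$\Delta_{e_i}\Delta_\delta f\ge0\quad\text{for all } i \text{ and all }\delta\in\{0,\pm1\}^r\text{ with }\delta_i=1.$$
For a quadratic form this is diagonal dominance of its symmetric matrix, with nonnegative diagonal. By (2), the property is unaffected by sign changes of the variables.

The function $f$ is *L♮-convex* if $\Delta_u\Delta_vf\le0$ for all distinct $u,v$ among $e_1,\dots,e_r$ and $-(e_1+\dots+e_r)$.

Let $\eta(s)$ denote $s/2$ with every coordinate rounded away from zero. Inequality (3) below is the definition of DDM convexity.

PROPOSITION 1. *A function $f:\mathbb Z^r\to\mathbb R$ is diagonally dominant if and only if*
$$f(x)+f(x+s)\ge f(x+\eta(s))+f(x+s-\eta(s))\quad\text{for all }x,s\in\mathbb Z^r.\tag{3}$$

*Proof.* Taking $s=\delta+e_i$ in (3) gives diagonal dominance.

Conversely, write $s=\sum_{k\ge1}\delta^k$, where $\delta^k_i$ is the sign of $s_i$ if $|s_i|\ge k$ and is zero otherwise. For $l>k$, the vector $\delta^l$ is a sum of signed unit vectors that agree with $\delta^k$. Diagonal dominance and (2) therefore give $\Delta_{\delta^l}\Delta_{\delta^k}f\ge0$. The vectors $\delta^k$ with odd $k$ sum to $\eta(s)$, and those with even $k$ sum to $s-\eta(s)$. Applying (2) again gives $\Delta_{\eta(s)}\Delta_{s-\eta(s)}f\ge0$, which is (3). $\square$

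Let $\mathcal C(D)$ be the set of functions $V:\mathbb Z^n\to\mathbb R$ for which $y\mapsto V(Dy)$ is diagonally dominant on $\mathbb Z^D$. This set contains the affine functions. It is closed under translations and nonnegative combinations.

PROPOSITION 2. *Every $V\in\mathcal C(D)$ is convex. If $T_gV$ is finite, then $T_gV\in\mathcal C(D)$, whether or not the intervals of $g$ are bounded.*

*Proof.* Put $F(y)=V(Dy)$, and let $z$ be the average of $z^1,\dots,z^N$. Choose integer preimages $y,y^1,\dots,y^{N-1}$ of $z,z^1,\dots,z^{N-1}$ under $D$. Then $y^N=Ny-\sum_{i<N}y^i$ is a preimage of $z^N$.

Whenever two of the $y^i$ differ by at least two in some coordinate, replace them by the two points on the right of (3). This preserves their sum, does not increase $\sum_iF(y^i)$, and strictly decreases $\sum_i\|y^i\|_2^2$. When the process stops, all differences are at most one in each coordinate. The average is integral, so every $y^i$ equals $y$. Hence $V$ is convex.

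For the second claim, fix $x,s\in\mathbb Z^D$ and feasible adjustments $y,y'$. Put $\theta=\eta(s+y'-y)-\eta(s)$. On $\mathbb Z$ the map $\eta$ is nondecreasing with increments at most one, so $\theta_d$ lies between $0$ and $y'_d-y_d$. Thus
$$g(y)+g(y')\ge g(y+\theta)+g(y'-\theta).$$
By (3),
$$F(x+y)+F(x+s+y')\ge F(x+\eta(s)+y+\theta)+F(x+s-\eta(s)+y'-\theta).$$
Add the two inequalities and take infima over $y$ and $y'$. This gives (3) for $x\mapsto(T_gV)(Dx)$. $\square$

We call $D$ a *cactus set* if, after changing the signs of some moves,
$$D=\{e_1,\dots,e_n\}\cup\{c_1,\dots,c_r\},\qquad c_k=-\sum_{i\in I_k}e_i.\tag{4}$$
Here $e_1,\dots,e_n$ is a basis of the lattice $\mathbb Z^n$, and $I_1,\dots,I_r$ are disjoint index sets of size at least two. We allow $r=0$. Let $I_0$ be the set of remaining indices, and let $x$ denote coordinates in this basis.

THEOREM 1. *Under Assumption 1, the following are equivalent.*

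*(a) Every function in $\mathcal V_4$ is convex along the moves.*

*(b) For every $k$, every function in $\mathcal V_k$ is convex.*

*(c) $\mathcal F\subseteq\mathcal C(D)$.*

*(d) $D$ is a cactus set, and every $f\in\mathcal F$ has the form*
$$f(x)=f_0(x_{I_0})+f_1(x_{I_1})+\dots+f_r(x_{I_r}),\tag{5}$$
*where $f_0$ is diagonally dominant and $f_1,\dots,f_r$ are L♮-convex.*

*Proof.* Proposition 2 shows that (c) implies (b), and (b) clearly implies (a).

Assume (d). The term $f_0$ belongs to $\mathcal C(D)$. For $k\ge1$, let $F_k(y)$ be the term $f_k$ evaluated at $Dy$. It depends only on the variables of $c_k$ and of the moves $e_i$, $i\in I_k$, and we regard it as a function of these variables. It is invariant under adding the all-ones vector $\mathbf 1$, and its mixed differences in distinct variables are nonpositive. If $\delta_a=1$, then $\delta-\mathbf 1$ is a sum of negated unit vectors other than $e_a$. By (2),
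$$\Delta_{e_a}\Delta_\delta F_k=\Delta_{e_a}\Delta_{\delta-\mathbf 1}F_k\ge0.$$
This proves (c).

It remains to show that (a) implies (d). We first describe the constraints that a given number of epochs can enforce.

Let $\overline{\mathcal V}_k$ be the closure of $\mathcal V_k$ under pointwise convergence in $(-\infty,+\infty]$. Addition and finite minima are continuous on this space. Hence $\overline{\mathcal V}_k$ is closed under sums, positive multiples and translations, and $T_g$ maps it into $\overline{\mathcal V}_{k+1}$ when the intervals are bounded.

For $B\subseteq D$, let $\mathbb ZB$ be the lattice generated by $B$. Allow the moves in $B$ at no cost on growing intervals, and forbid the other moves. For $V\in\overline{\mathcal V}_k$ bounded below, the limit shows that
$$z\mapsto\inf_{v\in\mathbb ZB}V(z+v)\quad\text{belongs to }\overline{\mathcal V}_{k+1}.\tag{6}$$

Say that a nonempty set has *level* $k$ if its indicator, equal to $0$ on the set and $+\infty$ elsewhere, belongs to $\overline{\mathcal V}_k$. A set of level $k$ also has every higher level. We use four rules.

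- **R1.** Translates and nonempty finite intersections of sets of level $k$ have level $k$.
- **R2.** If $V\in\overline{\mathcal V}_k$ attains a finite minimum, its set of minimizers has level $k$. To see this, let $M\to\infty$ in $M(V-\min V)$.
- **R3.** If $S$ has level $k$ and the $J_d$ are nonempty integer intervals, then $S+\sum_dJ_d\,d$ has level $k+1$. Unbounded intervals are obtained as limits.
- **R4.** The convexity inequalities along moves hold in $\overline{\mathcal V}_4$, by (a). In particular, a set of level 4 that contains $z$ and $z+td$ contains every $z+t'd$ with integer $t'$ between $0$ and $t$.

By Assumption 1, R1 and R2, the set $\{0\}$ has level 0.

*Step 1: The moves are unimodular.* Let $B\subseteq D$ be a basis of $\mathbb R^n$. The lattice $\mathbb ZB$ has level 1 and contains a positive multiple of every move. By R4 it contains every move, so it equals $\mathbb Z^n$.

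Thus all such bases have determinant $\pm1$. By Cramer's rule, every move has coordinates in $\{0,\pm1\}$ in each of them. It follows that every minimal linear dependency among moves can be written with coefficients $\pm1$. It has at least three terms, since no two moves are equal or opposite.

In the coordinates of any such basis, every box has level 1. This includes boxes with fixed or unrestricted coordinates. To *free* a coordinate of a set means to add all integer multiples of that basis vector. Freeing any number of coordinates raises the level by one.

*Step 2: The moves form a cactus set.* Fix a basis $B\subseteq D$. Suppose that $b\in B$ occurs in the expansions of two moves $d,d'\notin B$. Let $a(z)$ be the coefficient of $b$ in $z$, and choose signs so that $a(b)=a(d)=a(d')=1$. These three moves are independent, because three terms $\pm1$ cannot sum to zero.

Extend $b,d,d'$ to a basis contained in $D$, and use its coordinates. The set $\{a=0\}=\mathbb Z(B\setminus\{b\})$ has level 1. Fixing all coordinates after the third at zero gives the level 1 set
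$$P=\{x_1+x_2+x_3=0\}.$$
We work in these three coordinates for the rest of the step.

1. Intersect $P$ with $\{x_3=0\}$ and free $x_3$. This gives $\{x_1+x_2=0\}$ at level 2. Likewise, $\{x_1+x_3=0\}$ has level 2.
2. Intersect these two sets and free $x_1$. This gives $\{x_2=x_3\}$ at level 3.
3. Intersect with $P$ and free $x_2$ and $x_3$. This gives $\{x_1\text{ even}\}$ at level 4.

The last set contradicts R4. Hence the moves outside $B$ have disjoint supports, and sign changes put $D$ in the form (4). From now on we use those coordinates and fix $f\in\mathcal F$.

*Step 3: An interaction can be made into a constraint.* Let $i\ne j$ and $\sigma=\pm1$. We claim that
$$\Delta_{e_i}\Delta_{\sigma e_j}f(x)<0\text{ for some }x\quad\Longrightarrow\quad\{0,\;e_i+\sigma e_j\}\text{ has level 1}.\tag{7}$$
Let $\mu<0$ be this mixed difference. The four points $x$, $x+e_i$, $x+\sigma e_j$ and $x+e_i+\sigma e_j$ form a box. Add its indicator to $f$. Then add an affine function that makes the four values $0,-\mu/2,-\mu/2,0$. The minimizers are the first and last points, so R2 and R1 give (7).

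*Step 4: The function $f$ is diagonally dominant.* Fix $i$ and $\delta\in\{0,\pm1\}^n$ with $\delta_i=1$. Let $J$ be the set of indices $j\ne i$ for which $\Delta_{e_i}\Delta_{\delta_je_j}f$ is negative somewhere, and put
$$\varepsilon=\sum_{j\in J}\delta_je_j.$$
The other indices $j\ne i$ have nonnegative mixed differences everywhere. By (2), it therefore suffices to prove $\Delta_{e_i}\Delta_{e_i+\varepsilon}f\ge0$. If $J$ is empty, this is convexity along $e_i$.

Suppose that $J$ is nonempty. For each $j\in J$, take the set in (7) and free all coordinates except $i$ and $j$. This gives the constraint
$$(x_i,x_j)\in\{(0,0),(1,\delta_j)\}$$
at level 2. Intersect these constraints and fix the coordinates outside $J\cup\{i\}$ at zero. The result is $\{0,e_i+\varepsilon\}$, still at level 2. Now free coordinate $i$ and then restrict it to $\{0,1,2\}$. After translation by an arbitrary point $p$, we find that
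$$S=p+\{0,\varepsilon\}+\{0,1,2\}e_i$$
has level 3.

Add to $f$ the indicator of $S$ and an affine function that equals $0$ on $p+\mathbb Ze_i$ and a constant $\gamma$ on $p+\varepsilon+\mathbb Ze_i$. Minimize over all coordinates except $i$. By (6) and R4, the resulting function
$$\varphi(t)=\min\{f(p+te_i),\;f(p+\varepsilon+te_i)+\gamma\},\qquad t=0,1,2,$$
is convex. Choose $\gamma$ so that the two terms agree at $t=1$. Then
$$\begin{aligned}f(p+e_i)+f(p+\varepsilon+e_i)+\gamma&=2\varphi(1)\le\varphi(0)+\varphi(2)\\&\le f(p)+f(p+\varepsilon+2e_i)+\gamma.\end{aligned}$$
This is the inequality $\Delta_{e_i}\Delta_{e_i+\varepsilon}f(p)\ge0$.

*Step 5: Each block separates and is L♮-convex.* Let $k\ge1$, $i\in I_k$, $j\ne i$ and $\sigma=\pm1$. We claim that
$$\Delta_{e_i}\Delta_{\sigma e_j}f\ge0\quad\text{unless }j\in I_k\text{ and }\sigma=1.\tag{8}$$
Suppose not. By (7), $\{0,e_i+\sigma e_j\}$ has level 1. We construct an index $l\in I_k\setminus\{i\}$ and a set $\{0,v\}$ of level 3 with $v_i-v_l=2$.

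If $j\in I_k$, then $\sigma=-1$, and we take $l=j$ and $v=e_i-e_j$.

If $j\notin I_k$, choose any $l\in I_k\setminus\{i\}$. Add to $\{0,e_i+\sigma e_j\}$ the lattice generated by $c_k$ and all basis vectors other than $e_i,e_l,e_j$. This gives the constraint
$$(x_i-x_l,\;x_j)\in\{(0,0),(1,\sigma)\}$$
at level 2. Fixing $x_i=0$ and then freeing $x_i$ gives $(x_l,x_j)\in\{(0,0),(-1,\sigma)\}$ at level 3. As in Step 4, the constraint $(x_i,x_j)\in\{(0,0),(1,\sigma)\}$ has level 2. Intersect the two and fix all other coordinates at zero. We obtain $\{0,v\}$ with $v=e_i-e_l+\sigma e_j$.

In either case, add to $\{0,v\}$ the lattice generated by $c_k$ and all basis vectors other than $e_i,e_l$. This lattice is $\{x_i=x_l\}$, so the set
$$\{x:x_i-x_l\in\{0,2\}\}$$
has level 4. It contains $0$ and $2e_i$ but not $e_i$. This contradicts R4 and proves (8).

By (8) and (2), the mixed difference $\Delta_{e_i}\Delta_{e_j}f$ vanishes for $i\in I_k$ and $j\notin I_k$. It is nonpositive for distinct $i,j\in I_k$. The first fact gives the decomposition (5), and each term is diagonally dominant by Step 4. For $i\in I_k$, taking $\delta=-c_k$ in Step 4 gives $\Delta_{e_i}\Delta_{c_k}f\le0$. Together with the second fact, this shows that $f_k$ is L♮-convex. $\square$

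The theorem also describes the limits of the invariant class method. Call a set of functions $\mathbb Z^n\to\mathbb R$ *invariant* if it contains the affine functions and is closed under nonnegative combinations, translations, and the operations
$$V(z)\mapsto\min\{V(z),V(z+d)\},\qquad d\in D.\tag{9}$$
Operation (9) is the choice of whether to make one move.

COROLLARY 1. *Consider the invariant classes whose members are convex along the moves and which contain a function with a unique minimizer. Such a class exists if and only if $D$ is a cactus set. In that case the functions (5) form such a class, and it contains all the others.*

*Proof.* Let $\mathcal C$ be such a class. Adding a linear function before (9) and subtracting it afterward attaches any price to the move. For a bounded interval, adjustment at a convex cost $g_d$ is a translation and a constant, combined with a sequence of optional unit moves priced at the successive increments of $g_d$. Thus $\mathcal C$ is closed under $T_g$ for bounded intervals. Theorem 1 with $\mathcal F=\mathcal C$ now gives (d).

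Conversely, let $D$ be a cactus set. The class $\mathcal C(D)$ is invariant and consists of convex functions by Proposition 2. It contains every function (5), and in particular $\sum_ix_i^2$. By the first part of the proof it contains no other functions. $\square$

## 4. Exact Solution of the Convex Models

In the cases listed in Theorem 1, every recourse function has a tight linear cut at every integer state. These models also admit a direct algorithm.

We use the following result of Tamura and Tsurumi (2021). Suppose that a function $\mathbb Z^r\to\mathbb R\cup\{+\infty\}$ satisfies (3) and that its domain has $\ell_\infty$-diameter at most $K$, where $K\ge2$. Starting from a point of the domain, their scaling algorithm finds a minimizer using $O(r\log K)$ minimizations over sets of the form $x+\alpha\{0,\pm1\}^r$, with $\alpha$ a positive integer.

PROPOSITION 3. *Let $\mathcal F\subseteq\mathcal C(D)$. Consider an explicit scenario tree with $N$ decision nodes and adjustment intervals contained in $[-U,U]$, where $U\ge1$. An optimal policy for a given initial state can be computed with $2^{O(|D|)}N^2\log(2NU)$ cost evaluations and arithmetic operations.*

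*Proof.* Let $Y_\nu\in\mathbb Z^D$ be the cumulative adjustment at node $\nu$. The objective is a nonnegative combination of terms $h_\nu(z+DY_\nu)$ and $g_{\nu d}(Y_{\nu d}-Y_{\nu'd})$. Here $\nu'$ is the parent of $\nu$, and $Y_{\nu'}=0$ before the first epoch.

Terms of the first kind satisfy (3) by Proposition 1. Terms of the second kind satisfy it because $\eta(s)-\eta(s')$ lies between $0$ and $s-s'$ for all integers $s,s'$. The objective has $N|D|$ variables, and its domain has diameter at most $2NU$. Choosing any allowed adjustment at each node gives a starting point. Each local minimization is a dynamic program on the tree with $3^{|D|}$ states per node. $\square$

## 5. Application: Nurse Staffing with Repeated Adjustment

### 5.1. Shift catalogs

Let $w_1,\dots,w_m\in\{0,1\}^T$ be distinct nonzero adjustment patterns over $T$ hours. The state is the coverage vector $\chi$ in the lattice $\Lambda=\sum_j\mathbb Zw_j$, and the moves are the patterns. Every initial schedule assembled from these shifts has its coverage in $\Lambda$. As in iStaff, hour $t$ has the penalty
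$$r^+(\chi_t-b_t)^++r^-(b_t-\chi_t)^+,\tag{10}$$
where $b_t$ is the demand and $r^+,r^-\ge0$. Let $\mathcal F$ consist of these functions. Assumption 1 holds because $\sum_t|\chi_t|$ is a state cost.

COROLLARY 2. *The staffing recourse functions are convex on $\Lambda$ for all scenario data and all numbers of epochs if and only if no hour belongs to three patterns. Otherwise convexity fails for some instance with at most four epochs.*

*Proof.* We check condition (c) of Theorem 1. If $\phi$ is convex, then $\phi(y_j)$ and $\phi(y_j+y_l)$ are diagonally dominant, since $1+\delta_l\ge0$.

If patterns 1, 2 and 3 share hour $t$, take $F(y)=|\sum_jw_{jt}y_j|$ and $\delta=e_1-e_2-e_3$. Then $\Delta_{e_1}\Delta_\delta F(0)=-2$. $\square$

Total unimodularity is not necessary for this property. Three nine-hour shifts with one-hour handovers on a repeating 24-hour cycle give a submatrix of determinant $\pm2$. Their recourse functions are nevertheless convex on $\Lambda$ for every horizon.

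Total unimodularity is not sufficient either. The catalog of Kim and Mehrotra contains 12-hour shifts starting at 8AM, 10AM and noon. Let $x_1,x_2,x_3$ be their staffing levels, measured from a reference plan, and consider two epochs. At the first, shifts 1 and 3 can be changed at no cost. The second has two equally likely outcomes.

- No shift can be changed, and an afternoon hour costs $|x_1+x_2+x_3|$.
- Shift 2 can be changed at no cost, and the hours starting at 10AM and 8PM cost $|x_1+x_2|+|x_2+x_3|$.

The recourse function is
$$\tfrac12\min_{x_1,x_3\in\mathbb Z}\big(|x_1+x_2+x_3|+|x_1-x_3|\big).$$
It equals $0$ for even $x_2$ and $1/2$ for odd $x_2$, so no family of linear cuts represents it.

### 5.2. Computational complexity

Now suppose that each pattern is one contiguous block of hours. An instance consists of an initial coverage in $\Lambda$ and an explicit scenario tree with rational data. Each node has penalties (10), nonnegative prices for adding and canceling shifts, and integer or infinite limits on the net adjustments. The number of epochs is part of the input.

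THEOREM 2. *Fix a catalog of contiguous shifts.*

*(a) If no hour belongs to three shifts, every instance is solved by a linear program of polynomial size.*

*(b) Otherwise the problem is strongly NP-hard. Moreover, for every positive integer $M$, some recourse function is not convex on $M\Lambda$.*

*Proof.* (a) Three pairwise intersecting intervals have a common point. The overlap graph is therefore a triangle-free interval graph, and hence a forest. Color it with two colors.

Use the cumulative variables of Proposition 3, and negate the variables of one color. Each adjustment and each hourly coverage is then a constant plus a linear form with at most one coefficient $+1$ and at most one coefficient $-1$. The matrix of these forms is totally unimodular.

Replace each penalty by its linear interpolation at the integers. This adds at most one linear piece, which is the MIR inequality. The resulting objective is affine on every cell obtained by confining each form between consecutive integers. The feasible part of each cell is an integral polytope. Hence the linear program has an integer optimum, which can be found in the cell of any optimal solution (cf. Miller and Wolsey 2003).

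(b) The catalog matrix is totally unimodular. As in Step 2 of the proof of Theorem 1, three shifts that share an hour $t$ are independent. Extend them to a basis of $\Lambda$ consisting of shifts, with coordinates $x$.

We use only zero prices and penalties $|\chi_\tau-b_\tau|$ with integer demands. The costs of an instance then lie in a discrete nonnegative set, so all infima are attained. The *zero set* of an instance is the set of initial states whose optimal cost is zero. Three operations act on zero sets:

- Branching into several instances intersects their zero sets. Idle epochs equalize their depths.
- Shifting the demands translates a zero set.
- An initial epoch of free adjustment adds any prescribed integer intervals of moves to a zero set.

The sets $\{0\}$ and $\{\chi_t=0\}$ are zero sets. Instances of constant size therefore express each of the constraints
$$x_1=0,\qquad x_1+x_2+x_3=0,\qquad x_1+x_3=0,$$
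with all other coordinates unrestricted.

Suppose that an instance expresses $x_1=kx_2$. Intersect with $x_1+x_2+x_3=0$ and free $x_1$, which gives $x_3=-(k+1)x_2$. Then intersect with $x_1+x_3=0$ and free $x_3$, which gives $x_1=(k+1)x_2$. Starting from $k=0$ and finally freeing $x_2$, we express $x_1\in k\mathbb Z$ by an instance of size polynomial in $k$.

For $k=M+1$, this zero set contains $0$ and $kMe_1$ but not $Me_1$. This proves the statement about $M\Lambda$.

For $k\ge2$, adding $\{1,\dots,k-1\}e_1$ and translating expresses any constraint $x_1\not\equiv a\pmod k$. Intersect a list of such constraints and free $x_1$. The optimal cost is zero exactly when the list has a common solution.

Deciding this is NP-hard even for polynomially bounded moduli, by the following reduction of Stockmeyer and Meyer (1973). Given a 3-SAT formula, assign the $i$th prime to variable $i$, and exclude all residues other than 0 and 1 modulo that prime. For each clause, exclude the falsifying residue modulo the product of the primes of its variables. By the Chinese remainder theorem, a solution exists exactly when the formula is satisfiable. All finite data in the resulting staffing instance are polynomially bounded. $\square$

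### 5.3. Hospital-wide staffing

Let $z_i$ be the number of nurses in unit $i$. Let $G$ be a connected simple graph on the units and an outside node $0$. An edge $\{0,i\}$ allows unit $i$ to call in or release nurses and gives the move $e_i$. An edge $\{i,j\}$ allows transfers and gives the move $e_i-e_j$. Recall that $G$ is a *cactus* if no edge lies on two cycles.

COROLLARY 3. *A cost family that satisfies Assumption 1 and has convex recourse functions for all data and all horizons exists if and only if $G$ is a cactus. If every unit can call in nurses, this means that each unit has at most one transfer partner.*

*Proof.* The bases among the moves are the spanning trees of $G$. Each nontree move is a signed sum along its fundamental cycle. Thus (4) holds exactly when the fundamental cycles are edge-disjoint, which holds exactly when $G$ is a cactus. Theorem 1 and Corollary 1 give the first statement. For the second, use the spanning star centered at $0$. $\square$

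For example, suppose that three units can each call in nurses and that one of them can exchange nurses with the other two. Then no cost family satisfying Assumption 1 guarantees convexity through four epochs, even along individual moves.

## 6. Concluding Remarks

A single adjustment of contiguous shifts preserves the convexity of hourly staffing costs. Repeated adjustment is far more restrictive. Within the model of Section 3 and under Assumption 1, DDM convexity and L♮-convexity account for every case in which convexity can be guaranteed from the moves and the cost family alone.

The classification concerns guarantees over all scenario data, including prices, limits and cost weights. A particular instance outside the list may still be convex. The theorem also does not cover arguments that rely on a boundary of the state space, on restricted prices, or on a special demand distribution. Outside the list, a proof of convexity for four or more epochs must use additional information of this kind. We do not know whether the number four in Theorem 1 can be reduced.
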